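\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ipm}{\widehat{\mathrm{IPM}}}
\newcommand{\hR}{\hat{R}^w_\mu}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Weighted Representation Bound\\
for Generalization Across Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor trained under one design is often put to use under another.
Johansson, Kallus, Shalit and Sontag (2018) bound its target risk in terms of
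its re-weighted training error and an empirical distance between
representations. Their proof imports a relative deviation theorem for unbounded
losses and a concentration theorem for integral probability metrics. We prove
their theorem from one identity and the inequalities of Chebyshev and Hoeffding,
and improve its $n^{-3/8}$ term to $n^{-1/2}$. A second short argument makes the
bound uniform over hypotheses. The theorem does not specify how its constants
depend on the confidence level. We show that the logarithmic values in the
original proof are valid for weights up to about $\sqrt n$, and that they are
false in general.
\end{abstract}

\section{Introduction}

Predictions about interventions are usually learned from data that were gathered
under some other policy, or in some other population. Two remedies are in common
use: weighting the observed units so that they resemble the target, and mapping
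both groups to a representation in which they look alike. The main theorem of
\citet[Theorem~1]{jkss18} accounts for the two at once. Up to sampling error and
outcome noise, the target risk is at most the weighted training error plus a
multiple of the imbalance that remains between the represented samples.

The original proof compares the two \emph{populations}. It must then return to
the data twice, once for the risk and once for the imbalance, and each return
relies on a theorem from empirical process theory. In this work, we compare the
two \emph{samples}. The empirical imbalance then enters through its definition,
and all that is left to control is two averages of real random variables.

\paragraph{Main contributions}
We prove the theorem in a few lines, with a faster rate and no assumption on the
size of the weights (Theorem~\ref{thm:main}). We recover the explicit constants
of the original proof for a wide range of weights, and show by example that for
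arbitrary weights our dependence on the confidence level is essentially
necessary (Propositions~\ref{prop:log} and~\ref{prop:lower}). Finally, the
theorem is stated for a given hypothesis, but its capacity term suggests a
reading in which it holds for all hypotheses on a given representation
simultaneously. We prove that version too (Theorem~\ref{thm:unif}). Apart from
elementary inequalities, the only result we quote is Sauer's lemma, and only
Theorem~\ref{thm:unif} needs it.

\section{Risk and imbalance under design shift}
\label{sec:setup}

A design is a distribution of contexts $x$ and interventions $t$. We observe $n$
i.i.d.\ triples $(x_i,t_i,y_i)$ from a source design $p_\mu$ and $m$ i.i.d.\
pairs $(x_j',t_j')$ from a target design $p_\pi$. The law of the outcome given
$(x,t)$ is the same under both, with mean $m_t(x)$ and variance $s^2(x,t)$. We
write $\E_\mu,\E_\pi$ for expectations and $\hE_\mu,\hE_\pi$ for sample
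averages. Throughout, $0<\delta<1/2$, and all functions and suprema are taken to
be measurable.

\subsection{Re-weighted risk}

Fix a representation $\Phi$ and a valid re-weighting $w(x,t)$, that is, a
nonnegative function that is positive on the source support and has
$\E_\mu w=1$. For a predictor $f(x,t)=h(\Phi(x),t)$ in a class $\cF$, the
observed and noise-free squared losses are
\[
\ell_f=(f(x,t)-y)^2,\qquad g_f=(f(x,t)-m_t(x))^2 .
\]
They are related by
\begin{equation}\label{eq:bv}
\E[\ell_f\mid x,t]=g_f+s^2 .
\end{equation}
The target risk is $R_\pi(f)=\E_\pi\ell_f$ and the weighted training error is
$\hR(f)=\hE_\mu[w\ell_f]$. We put
\[
\sigma_\pi^2=\E_\pi s^2,\qquad v_f^2=\E_\mu[w^2\ell_f^2],\qquad
V_f^2=\max\bigl(v_f^2,\ \hE_\mu[w^2\ell_f^2]\bigr).
\]

\subsection{The bound to be proved}

\begin{definition}\label{def:ipm}
For a family $\cH$ of real functions, the integral probability metric (IPM)
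between the represented target sample and the weighted, represented source
sample is
\[
\ipm=\mathrm{IPM}_{\cH}(\hat p_{\pi,\Phi},\hat p^{\,w}_{\mu,\Phi})
=\sup_{\phi\in\cH}\Bigl|\hE_\pi[\phi(\Phi(x),t)]
 -\hE_\mu[w\,\phi(\Phi(x),t)]\Bigr| .
\]
\end{definition}

Unless we say otherwise, $\cH$ is the unit ball of a reproducing kernel Hilbert
space whose kernel satisfies $k(u,u)\le\kappa<\infty$ for all $u$. This is the
meaning given to the kernel hypothesis in the appendix of \citet{jkss18}.

\begin{assumption}\label{as:loss}
For a given constant $B_\Phi>0$, there is $\phi\in\cH$ with
$g_f(x,t)=B_\Phi\,\phi(\Phi(x),t)$.
\end{assumption}

For invertible $\Phi$, this is their condition $\ell_{h,\Phi}/B_\Phi\in\cH$. By
the reproducing property $|\phi|\le\sqrt\kappa$, so
\begin{equation}\label{eq:b}
0\le g_f\le b:=B_\Phi\sqrt\kappa .
\end{equation}

Theorem~1 of \citet{jkss18} says the following. Given a twice-differentiable,
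invertible $\Phi$, a valid $w$, and an $f$ satisfying Assumption~\ref{as:loss},
with probability at least $1-2\delta$,
\begin{equation}\label{eq:target}
R_\pi(f)\le \hR(f)+B_\Phi\ipm+V_f\frac{\cC}{n^{3/8}}
+\cD\Bigl(\frac1{\sqrt m}+\frac1{\sqrt n}\Bigr)+\sigma_Y^2 .
\end{equation}
Here $\cC$ depends on $\delta$ and the pseudo-dimension of $\cF$, while $\cD$
depends on $\delta$, $B_\Phi$ and the kernel. Both depend at most
logarithmically on the sample sizes. The noise term is
$\sigma_Y^2=\sigma_\pi^2+\sigma_\mu^2$, where $\sigma_\mu^2\ge0$ is the source
counterpart of $\sigma_\pi^2$. The theorem also asserts a Wasserstein analogue
with a slower rate.

\section{Related work}

Inequality~\eqref{eq:target} adds sample weights to the representation bounds of
\citet{shalit17}, and \citet{jsks22} develop it further for treatment effects.
The only proof known to us combines a change of variables with two imported
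theorems. One is the bound of \citet{cmm10} for unbounded losses, which rests on
relative deviation inequalities for level sets; \citet{cgm19} give detailed
proofs of such bounds. The other is the estimate of \citet{sri09} for empirical
IPMs. That estimate concerns unweighted i.i.d.\ samples, and its application to
a weighted sample leaves a gap, see Proposition~\ref{prop:lower}.
\citet{csillag24} prove different bounds, with a $\chi^2$ penalty and, in finite
samples, bounded losses and weights.

The decomposition we use is familiar from covariate balancing, where the error
of a weighted mean is split into imbalance, noise and sampling variation; see
\citet{kallus20} and \citet[Eq.~(7)]{bfhz21}. For losses, closely related
arguments appear in the analysis of kernel mean matching \citep{gretton09} and
in doubly robust risk estimation \citep{morrison22}. Our observation is that
this decomposition, applied to $g_f$, proves \eqref{eq:target} outright, because
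its noise term has nonpositive mean and second moment at most $v_f^2$.

For the uniform version, we symmetrize a ratio by convexity. This idea, and the
normalization by true plus empirical second moments, go back to
\citet{panchenko03}. \citet{portier26} uses Jensen's inequality in a very
similar way for sets and $[0,1]$-valued functions. Lemma~\ref{lem:sym} is a
variant of these results, which we prove in full.

\section{Generalization from in-sample balance}

We first state the bound, and then examine its dependence on $\delta$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:loss}, with probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
R_\pi(f)\le \hR(f)+B_\Phi\ipm+\frac{v_f}{\sqrt{n\delta}}
+b\sqrt{\frac{\log(1/\delta)}{2m}}+\sigma_\pi^2 .
\end{equation}
In particular, \eqref{eq:target} holds with $\cC=\delta^{-1/2}$ and
$\cD=B_\Phi\sqrt{\kappa\log(1/\delta)/2}$. Inequality~\eqref{eq:main} also holds
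when $\cH$ is the family of $1$-Lipschitz functions on a space of diameter
$\Delta$, with $b=B_\Phi\Delta$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, bounds the three terms of the identity
\begin{equation}\label{eq:id}
R_\pi(f)-\sigma_\pi^2-\hR(f)
=\underbrace{\hE_\pi g_f-\hE_\mu[wg_f]}_{\text{imbalance}}
+\underbrace{\E_\pi g_f-\hE_\pi g_f}_{\text{target sampling}}
+\underbrace{\hE_\mu[w(g_f-\ell_f)]}_{\text{source noise}}
\end{equation}
by Definition~\ref{def:ipm}, Hoeffding's inequality and Chebyshev's inequality,
respectively. It uses neither smoothness nor invertibility of $\Phi$. No
population IPM is estimated, which is why the Wasserstein case has the same rate
as the kernel case.

\paragraph{Dependence on the confidence level}
The statement of \eqref{eq:target} leaves $\cC$ and $\cD$ unspecified, but the
original proof assigns values to them. For a kernel normalized to $\kappa=1$ and
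pseudo-dimension $1\le d\le n$, these are
\begin{equation}\label{eq:const}
\cC_0=2^{5/4}\Bigl(d\log\frac{2en}{d}+\log\frac4\delta\Bigr)^{3/8},
\qquad \cD_0=B_\Phi\sqrt{18\log\frac4\delta}.
\end{equation}
Theorem~\ref{thm:main} implies \eqref{eq:target} with these values whenever
$\delta\ge n^{-1/4}$. For smaller $\delta$, they remain valid if the weights are
not too large.

\begin{proposition}\label{prop:log}
Let $L=\log(1/\delta)$. If $w\le W$, the term $v_f/\sqrt{n\delta}$ in
\eqref{eq:main} may be replaced by $2v_f\sqrt{L/n}+WbL/n$. Consequently,
\eqref{eq:target} holds with the constants \eqref{eq:const} whenever
$w\le\sqrt{18n/L}$.
\end{proposition}

Some restriction of this kind is unavoidable.

\begin{proposition}\label{prop:lower}
For all $n,m\ge1$ and $\delta<1/25$, there is an instance with $\Phi$ the
identity and $B_\Phi=\kappa=1$ in which \eqref{eq:target} holds with probability
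at least $1-2\delta$ only if
\begin{equation}\label{eq:lower}
\sqrt{40\delta}\;n^{1/8}\,\cC
+\cD\Bigl(\frac1{\sqrt m}+\frac1{\sqrt n}\Bigr)\ge\frac45 .
\end{equation}
\end{proposition}

Letting $m=n=1/\delta\to\infty$ rules out \eqref{eq:const} for general weights,
along with any other weight-independent constants that are polylogarithmic in
$n$, $m$ and $1/\delta$. Moreover, if $\cD$ is a polylogarithmic function of
$1/\delta$, the choice $m=n=\lceil25\cD^2\rceil$ forces $\cC$ to be at least
$\delta^{-1/2}$ up to logarithmic factors. This matches Theorem~\ref{thm:main}.

\section{Uniform generalization over hypotheses}

Theorem~\ref{thm:main} has no capacity term, as it concerns a given $f$. The
pseudo-dimension matters when $h$ is chosen from the data.

\begin{theorem}\label{thm:unif}
Fix $\Phi$, $w$ and $B_\Phi$. Let $d$ be the pseudo-dimension of either $\cF$ or
$\{\ell_f:f\in\cF\}$, and let $\Lambda=2d\log(2n^3+1)+\log(2/\delta)$. With
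probability at least $1-2\delta$, every $f\in\cF$ that satisfies
Assumption~\ref{as:loss} obeys
\[
R_\pi(f)\le \hR(f)+B_\Phi\ipm
+\frac{V_f}{\sqrt n}\Bigl(1+\sqrt{8\Lambda}+\sqrt{2/\delta}\Bigr)
+b\Bigl(\sqrt{\frac{\log(2/\delta)}{2m}}+\frac1n\Bigr)+\sigma_\pi^2 .
\]
\end{theorem}

This again implies a bound of the form \eqref{eq:target}. The proof is in
Appendix~\ref{app:unif}. Uniformity costs nothing in the imbalance term, since
the failure events of different hypotheses are nested. The training error is
handled by rounding the losses and symmetrizing once.

\section{Discussion}

The bound of \citet{jkss18} is stated in terms of the imbalance between two
samples, and it is easiest to prove by staying with those samples. Doing so
removes the change of variables and both imported theorems. It also shows where
large weights do harm: a single heavily weighted observation can balance the
sample while its noisy label hides the error of the predictor. As in the
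original theorem and its proof, $\Phi$ and $w$ are fixed here before the data
are seen, or learned on a separate sample. We make no claim about choosing them
on the sample that enters the bound.

\appendix
\section{Proofs}

\subsection{Standard inequalities}

Let $\bar X$ be the average of $r$ independent copies of $X$. By Chebyshev's
inequality, $\bar X-\E X\le\sqrt{\Var(X)/(r\delta)}$ with probability at least
$1-\delta$. If $X$ takes values in an interval of length $b$, then
$\E X-\bar X\le b\sqrt{\log(1/\delta)/(2r)}$ with probability at least
$1-\delta$ \citep{hoeffding63}.

\subsection{The learning bound}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $v_f$ and $\sigma_\pi$ are finite. Both sides of
\eqref{eq:id} equal $\E_\pi g_f-\hE_\mu[w\ell_f]$, the left side by
\eqref{eq:bv}. We bound the three terms on the right.

The imbalance is at most $B_\Phi\ipm$, by Assumption~\ref{as:loss} and
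Definition~\ref{def:ipm}.

For either choice of $\cH$, the values of $g_f$ lie in an interval of length
$b$. By Hoeffding's inequality, the target sampling term is at most
$b\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.

The source noise is the average of $n$ independent copies of
$\xi=w(g_f-\ell_f)$. Conditioning on $(x,t)$ and using \eqref{eq:bv},
\begin{equation}\label{eq:moments}
\E_\mu\xi=-\E_\mu[ws^2]\le0,\qquad
\E_\mu\xi^2=v_f^2-\E_\mu\bigl[w^2g_f(g_f+2s^2)\bigr]\le v_f^2 .
\end{equation}
By Chebyshev's inequality, this average is at most $v_f/\sqrt{n\delta}$ with
probability at least $1-\delta$.

A union bound gives \eqref{eq:main}. Then \eqref{eq:target} follows from
$v_f\le V_f$, $n^{-1/2}\le n^{-3/8}$ and $\sigma_\pi^2\le\sigma_Y^2$.
\end{proof}

\paragraph{Normalized weights and unbounded spaces}
The Wasserstein distance is finite only between measures of equal mass, so in
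that case one may wish to divide the weights by $\bar w=\hE_\mu w$.
Identity~\eqref{eq:id} and the imbalance bound hold for any weights, and the
noise term is simply divided by $\bar w$. On the same event, \eqref{eq:main}
therefore holds for the normalized weights, with $v_f/\bar w$ in place of $v_f$.

If the kernel or the metric $\rho$ is unbounded, Chebyshev's inequality bounds
the target sampling term by $B_\Phi\sqrt{M/(m\delta)}$. Here $M=\E_\pi k(u,u)$
or $M=\E_\pi\rho(u,u_0)^2$, respectively, with $u=(\Phi(x),t)$ and $u_0$ any
fixed point.

\subsection{The confidence level}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
By \eqref{eq:b}, $\xi\le Wb$. Since $e^z\le1+z+z^2$ for $z\le1$,
\eqref{eq:moments} gives $\E_\mu e^{\lambda\xi}\le e^{\lambda^2v_f^2}$ for
$0<\lambda\le1/(Wb)$. By Markov's inequality,
$\hE_\mu\xi\le\lambda v_f^2+L/(n\lambda)$ with probability at least $1-\delta$.
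Taking $1/\lambda=Wb+v_f\sqrt{n/L}$ proves the first claim.

For the second claim, $b=B_\Phi$ and $W=\sqrt{18n/L}$. If $L\le n$, then
\[
2\sqrt{L/n}\le \cC_0/n^{3/8},\qquad WbL/n\le\cD_0/\sqrt n,\qquad
b\sqrt{L/(2m)}\le\cD_0/\sqrt m .
\]
If $L>n$, then \eqref{eq:target} holds because
$R_\pi(f)-\sigma_\pi^2\le b\le\cD_0/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take a single intervention, contexts $x\in\{0,1\}$, the kernel $k(x,x')=xx'$ and
the predictor $f(x)=x$. Let $y=0$ when $x=0$, and let $y$ be uniform on
$\{-1,1\}$ when $x=1$. Then $g_f(x)=x$ belongs to
$\cH=\{x\mapsto cx:|c|\le1\}$. With $q=5\delta/n$, set
\[
p_\pi(1)=1,\qquad p_\mu(1)=q,\qquad w(1)=n,\qquad w(0)=\frac{1-5\delta}{1-q}.
\]
The weights are valid, and the source support contains the target support. We
have $R_\pi(f)=2$ and $v_f^2=8qn^2=40n\delta$. Also
$\sigma_Y^2\le1+5\delta\le6/5$, whether or not $\sigma_\mu^2$ is computed with
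weights.

Consider the event that exactly one source point has $x=1$, and that its label
is $1$. Its probability is
\[
\tfrac12nq(1-q)^{n-1}\ge\tfrac52\delta(1-5\delta)>2\delta .
\]
On this event every observed loss is zero, so $\hR(f)=0$ and $V_f=v_f$. Moreover
$\hE_\mu[wx]=1=\hE_\pi x$, so $\ipm=0$. If \eqref{eq:target} holds with
probability at least $1-2\delta$, it holds somewhere on this event, and there it
implies \eqref{eq:lower}.
\end{proof}

\subsection{Uniformity}
\label{app:unif}

The pseudo-dimension $d$ of a class of real functions $a$ is the VC dimension of
the sets $\{(z,\tau):a(z)>\tau\}$. It is unchanged when the class is negated. By
the lemma of \citet{sauer72}, any $K$ fixed comparisons $a(z_j)>\tau_j$ have at
most $(K+1)^d$ joint outcomes as $a$ ranges over the class.

\begin{lemma}\label{lem:sym}
Let $\cA$ be a class of bounded nonnegative functions of $z=(x,t,y)$ that has at
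most $N$ distinct restrictions to any $2n$ points. With probability at least
$1-\delta$, every $a\in\cA$ satisfies
\[
(\E_\mu a-\hE_\mu a)^2\le
\frac4n\bigl(\E_\mu a^2+\hE_\mu a^2\bigr)\log\frac{2N}\delta .
\]
\end{lemma}

\begin{proof}
Let $(z_i')$ be an independent copy of the source sample $(z_i)$, and let $\E'$
integrate over it. Put
\[
U_a=\sum_{i=1}^n\bigl(a(z_i')-a(z_i)\bigr),\qquad
S_a=\sum_{i=1}^n\bigl(a(z_i')^2+a(z_i)^2\bigr).
\]
With the convention $0/0=0$, the Cauchy--Schwarz inequality gives
\[
T:=\sup_a\frac{n(\E_\mu a-\hE_\mu a)^2}{4(\E_\mu a^2+\hE_\mu a^2)}
=\sup_a\frac{(\E'U_a)^2}{4\,\E'S_a}\le\E'\sup_a\frac{U_a^2}{4S_a}.
\]
Hence $\E e^T\le\E\sup_a e^{U_a^2/(4S_a)}$, by Jensen's inequality.

Swap each pair $z_i,z_i'$ according to an independent uniform sign
$\varepsilon_i$. This preserves the joint law and every $S_a$. It turns
$U_a/\sqrt{S_a}$ into $\sum_i\varepsilon_ic_i$, where $\sum_ic_i^2\le1$ because
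$a\ge0$. Given the $2n$ points, at most $N$ vectors $c$ occur. For each of them,
with $G$ standard normal,
\[
\E_\varepsilon\, e^{(\sum_i\varepsilon_ic_i)^2/4}
=\E_G\E_\varepsilon\, e^{G\sum_i\varepsilon_ic_i/\sqrt2}
=\E_G\prod_i\cosh\frac{Gc_i}{\sqrt2}
\le\E_G\, e^{G^2/4}=\sqrt2 .
\]
So $\E e^T\le\sqrt2N$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Since $R_\pi(f)\le b+\sigma_\pi^2$, the bound is automatic when $v_f>b\sqrt n$.
We therefore consider only those $f$ that satisfy Assumption~\ref{as:loss} and
$v_f\le b\sqrt n$.

\emph{Imbalance.} Define the deterministic numbers
\[
\eta_f=v_f\sqrt{\frac2{n\delta}}+b\sqrt{\frac{\log(2/\delta)}{2m}},\qquad
\theta_f=\E_\pi g_f-\E_\mu[wg_f]-\eta_f .
\]
By \eqref{eq:bv} and Jensen's inequality, $\E_\mu[w^2g_f^2]\le v_f^2$. For a
single $f$, the inequalities of Hoeffding and Chebyshev, each at level
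$\delta/2$, thus give
$\theta_f\le\hE_\pi g_f-\hE_\mu[wg_f]\le B_\Phi\ipm$ with probability at least
$1-\delta$. The random variable $B_\Phi\ipm$ does not depend on $f$. The events
$\{B_\Phi\ipm<\theta_f\}$ are therefore nested, and their union is the union of
an increasing sequence of them. It has probability at most $\delta$. Outside it,
by \eqref{eq:bv}, every $f$ satisfies
\begin{equation}\label{eq:step1}
R_\pi(f)-\sigma_\pi^2=\E_\pi g_f\le\E_\mu[w\ell_f]+B_\Phi\ipm+\eta_f .
\end{equation}

\emph{Training error.} Round the weighted loss down to a finite grid:
\[
a_f=\frac bn\sum_{j=1}^{n^2}\mathbf 1\Bigl\{w\ell_f>\frac{jb}n\Bigr\},
\qquad\text{so that}\qquad
0\le a_f\le w\ell_f\le a_f+\frac bn+\frac{w^2\ell_f^2}{nb}.
\]
The last term covers the case $w\ell_f>nb$. On $2n$ points, $a_f$ is determined
by at most $2n^3$ comparisons $\ell_f>\tau$ with fixed thresholds. Each of these
holds exactly when $f>y+\sqrt\tau$ or $-f>-y+\sqrt\tau$. For either meaning of
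$d$, Sauer's lemma allows at most $N=(2n^3+1)^{2d}$ restrictions. By
Lemma~\ref{lem:sym}, with probability at least $1-\delta$, every $f$ satisfies
\[
\E_\mu[w\ell_f]\le\E_\mu a_f+\frac bn+\frac{v_f^2}{nb}
\le\hR(f)+V_f\sqrt{\frac{8\Lambda}n}+\frac bn+\frac{v_f}{\sqrt n}.
\]
Substituting this into \eqref{eq:step1} proves the theorem.
\end{proof}

If $w\le W$, the proof of Proposition~\ref{prop:log} applies equally to
$\xi=wg_f-\E_\mu[wg_f]$. It replaces the first term of $\eta_f$ by
$2v_f\sqrt{\log(2/\delta)/n}+Wb\log(2/\delta)/n$, so the uniform bound is then
logarithmic in $1/\delta$ as well.

\end{document}
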